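# Robust Learnability is Σ¹₁-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

A class of recursive functions is robustly learnable if every general recursive operator maps it to a learnable class. The notion was designed to exclude classes that are learnable only because their members describe themselves. Jain, Smith and Wiehagen found that some self-describing classes pass this test, although others fail it. We ask how hard it is to tell the two kinds apart.

The problem turns out to be $\Sigma^1_1$-complete. This holds for **Ex**, for **Bc**, for teams and for uniformly robust learning. It holds even for classes that are learnable without mind changes and form a single sequence converging to the zero function. Hence robust learning has no arithmetical characterization, and no hyperarithmetical family of general recursive operators suffices to test it.

We also determine how robustness depends on the requirement that operators be total on nonrecursive inputs. Robustness under the operators total on the $A$-recursive functions implies the corresponding property for $B$ iff every recursive tree with an $A$-recursive path has a $B$-recursive path. For recursively bounded classes, the oracles that give the usual notion are exactly those of PA degree. This remains so when only one mind change is allowed.

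## 1 Introduction

Suppose we are shown a learner whose whole method is to wait for a label in the data and read off the answer. We would like to know whether the label is needed. If some effective transformation of the data removes it and leaves a class that nobody can learn, then the class owed its learnability to a coding trick. If the class stays learnable under every transformation, it is called *robustly* learnable. How hard is it to tell which case we are in? Is there a manageable stock of transformations that it suffices to try?

We answer these questions for inductive inference of recursive functions [Gol67]. There a machine reads the values of a function $f$ and outputs programs, and it **Ex**-identifies $f$ if these converge to a program for $f$. The transformations are the general recursive operators, that is, the recursive operators that take all total functions to total functions.

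Bārzdiņš conjectured that only subclasses of recursively enumerable classes of recursive functions are robustly learnable. Zeugmann [Zeu86] confirmed a version of this for several restrictive criteria, and Fulk [Ful90] refuted it for **Ex**. Jain, Smith and Wiehagen [JSW01] then showed that the mind change and team hierarchies hold robustly. They also made the discovery from which our question arises. The class of all $f$ for which $f(0)$ is a program for $f$ is not robustly learnable. But if the program is instead the position of the first nonzero value, the class is robustly learnable, even uniformly in the operator. They traced the difference to the accumulation point of the second class and gave a sufficient condition for robustness in these terms.

Later work separated robust **Bc** from robust **Ex** [Jai99], separated robust from uniformly robust learning [CJSW04], and exhibited natural classes that are not robust [SZ99]; see [JS03] for a survey. Ott and Stephan [OS02] proved Bārzdiņš' conjecture for their stronger notion of hyperrobustness. For robustness itself one could still hope for a corrected conjecture, resembling the characterizations by numberings or complexity bounds known for many other criteria [ZZ08]. Such characterizations are arithmetical. So are the index sets of the standard criteria of language learning, which Beros [Ber14] located between $\Sigma^0_3$ and $\Sigma^0_5$. As far as we know, the complexity of robustness has not been considered.

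Our main result, Theorem 6, turns any recursive tree $T$ into a self-describing class $\mathcal C_T$. If $T$ has an infinite path, then $\mathcal C_T$ is uniformly robustly **Ex**-learnable. If it has none, then one general recursive operator damages $\mathcal C_T$ so badly that no infinite part of the image is learnable, even by a team of **Bc**-learners. It follows that robustness is $\Sigma^1_1$-complete (Theorem 11), so no corrected conjecture of the above kind exists (Corollary 12). Topology cannot decide the matter either, since all the classes $\mathcal C_T$ converge to the zero function in the same way. Moreover, removing a self-description may require an operator of arbitrarily high recursive ordinal rank (Corollary 14).

The choice among different types of operators is discussed at length in [JSW01]. A general recursive operator must be total on nonrecursive inputs, although the classes to be learned contain none. Theorem 15 says exactly how robustness changes when totality is required only on the inputs recursive in a given oracle. For recursively bounded classes this dependence ends precisely at the PA degrees (Theorem 19). To prove this for one mind change, we extend the result of [JSW01] on infinite robust subclasses from recursive accumulation points to limit points of hyperimmune-free degree (Theorem 17).

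The main construction borrows three ideas. From Fulk [Ful90] comes the principle that an operator should either be made to distinguish two inputs or be found predictable on them. The diagonalization against learners is that of Smith [Smi82], arranged as in [JSW01, Lemma 40]. The use of the zero function to reduce to finitely many possibilities is from [JSW01, Theorem 36]. The new ingredient is padding by nodes of a tree. It extracts predictions from several operators at once, without ever waiting for any of them.

Section 2 fixes notation and Section 3 gives the construction. Section 4 derives the complexity results, and Section 5 treats oracles. Section 6 deals with bounded classes and bounded mind changes. Section 7 lists what remains open.

## 2 Notation and Preliminaries

We follow [Rog67] for recursion theory. $N$ is the set of natural numbers, $\varphi$ is an acceptable programming system, and $\mathcal R$ is the class of total recursive functions. Tuples are coded by a recursive bijection $\langle\cdots\rangle$ whose value is at least as large as each argument.

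SEG is the set of finite sequences of numbers, called *strings*. Total functions are viewed as infinite sequences, and $f[n]$ is the prefix of $f$ of length $n$. Concatenation is written by juxtaposition, and $\subseteq$ between sequences means "is a prefix of". Two sequences are *consistent* if one is a prefix of the other. Zero is the function $0^\infty$.

A total function $g$ is a *limit point* of a class if every prefix of $g$ is extended by a member of the class other than $g$. The accumulation points of [JSW01] are the recursive limit points. A class is *recursively bounded* if one recursive function bounds all its members everywhere.

### 2.1 Function Identification

Let $\mathbf M_e$ be the partial recursive map from SEG to $N\cup\{?\}$ with program $e$. A *machine* is a total map of this kind.

**Definition 1** [Gol67, BB75, Bār74, CS83, Smi82] Let $f\in\mathcal R$. An *$a$-error program* for $f$ is one that computes $f$ on all but at most $a$ arguments, where $a=*$ means finitely many.

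(a) $\mathbf M$ **Ex**$^a$-identifies $f$ if $\mathbf M(f[n])$ converges to an $a$-error program for $f$.

(b) $\mathbf M$ **Bc**$^a$-identifies $f$ if $\mathbf M(f[n])$ is an $a$-error program for $f$ for almost all $n$.

(c) $\mathbf M$ **Ex**$_b$-identifies $f$ if it **Ex**$^0$-identifies $f$ and abandons an output other than ? at most $b$ times.

(d) A team of $n$ machines **Team**$_n$**I**-identifies $f$ if one of its members **I**-identifies $f$.

We omit the superscript 0. The set of functions **I**-identified by $\mathbf M$ is $\mathbf I(\mathbf M)$. The symbol **I** also denotes the collection of classes all of whose members are **I**-identified by a single machine or team. Put $\mathcal L_e=\mathbf{Ex}_0(\mathbf M_e)$ if $\mathbf M_e$ is total, and $\mathcal L_e=\emptyset$ otherwise.

By a *limit criterion* we mean $\mathbf{Team}_n\mathbf{Ex}^a$ with $a\in N\cup\{*\}$, or $\mathbf{Team}_n\mathbf{Bc}^a$ with $a\in N$, where $n\ge1$. These include **Ex** and **Bc**. Every limit criterion contains **Ex**. Since $\mathbf{Ex}^*\subseteq\mathbf{Bc}$ [CS83], each is contained in some $\mathbf{Team}_n\mathbf{Bc}^a$ with $a\in N$.

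### 2.2 Operators

Only total inputs matter to us. We therefore take an *operator* to be a recursive map $\Theta:\mathrm{SEG}\to\mathrm{SEG}$ that preserves $\subseteq$, and we put $\Theta(f)=\bigcup_n\Theta(f[n])$. Cutting off the outputs in [JSW01, Proposition 7] at their first gap gives a uniformly recursive list $\Theta_0,\Theta_1,\dots$ of operators. For every recursive operator, some member of the list has the same total values on total inputs.

An operator $\Theta$ is *general recursive* if $\Theta(f)$ is total for every total $f$. It is *$A$-total* if $\Theta(f)$ is total for every total $f\le_T A$.

**Definition 2** Let $\mathcal C\in\mathbf I$.

(a) [JSW01] $\mathcal C\in(\mathbf I,\mathbf J)$-robust iff $\Theta(\mathcal C)\in\mathbf J$ for every general recursive $\Theta$.

(b) [JSW01] $\mathcal C\in(\mathbf I,\mathbf J)$-uniformrobust iff from $k$ one can compute a machine or team which **J**-identifies $\Theta_k(\mathcal C)$ whenever $\Theta_k$ is general recursive.

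(c) $\mathcal C\in(\mathbf I,\mathbf J)\text{-robust}^A$ iff $\Theta(\mathcal C)\in\mathbf J$ for every $A$-total $\Theta$.

In (c), neither operators nor learners have access to $A$. The oracle only determines which operators are admitted. Clearly (c) implies (a).

### 2.3 Some Known Results

A *tree* is a nonempty subset of SEG closed under prefixes. A *path* is a total function all of whose prefixes lie in the tree. A tree without paths is *well-founded*. A function $g$ has *hyperimmune-free degree* if every total $g$-recursive function is bounded by a recursive function. A set $A$ has *PA degree* if every infinite recursive binary tree has an $A$-recursive path. In that case so does every infinite recursive tree whose entries are recursively bounded.

**Proposition 3**

(a) [Rog67] There is a uniformly recursive sequence of trees $T_n$ such that $\{n\mid T_n\text{ has a path}\}$ is $\Sigma^1_1$-complete. In particular this set is not $\Pi^1_1$.

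(b) [JM69, Sac90] Suppose $A\le_T\emptyset'$, or $A=\emptyset^{(\alpha)}$ for a recursive ordinal $\alpha$. Then some recursive tree has exactly one path, and this path is Turing equivalent to $A$.

(c) [JS72] Every infinite recursive binary tree has a path of hyperimmune-free degree.

**Proposition 4** [JSW01, Propositions 11 and 15]

(a) The union of a class in $\mathbf{Ex}_0$ with a finite subclass of $\mathcal R$ is in $\mathbf{Ex}_1$.

(b) There is a uniformly recursive sequence of distinct functions $H_0,H_1,\dots$ such that no infinite set of them belongs to any $\mathbf{Ex}_m$, $m\in N$.

## 3 Hiding a Self-Description Behind a Tree

Fix a recursive tree $T$. We call 0 and 1 *data symbols* and 2 the *flag*. For $u=(u_0,\dots,u_{m-1})\in T$, the string
$$\hat u=(3,\,u_0+4,\dots,u_{m-1}+4)$$
is called a *block*. For a path $p$, the infinite sequence $\hat p$ is defined likewise. The subsequence of data symbols of a sequence $\lambda$ is written $\mathrm{data}(\lambda)$.

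Call $k$ *good* if $\Theta_k$ is $p$-total for some path $p$ of $T$. Then $\Theta_k$ is total on $\mathcal R$. It is also total on $\rho\hat p$ for every string $\rho$, so appending one suitable block to $\rho$ makes its output as long as we please.

We cannot recognize good indices, so we cannot afford to wait for such a block. The following lemma lets each operator proceed at its own speed.

**Lemma 5** *There are recursive functions $P:\mathrm{SEG}\times N\to\mathrm{SEG}$ and $\ell:N\times\mathrm{SEG}\times N\to N$, obtained effectively from $T$, with the following properties. Here $r=|\mathrm{data}(\sigma)|$.*

*(A) $P(\sigma,0)=\sigma$, and $P(\sigma,s)$ consists of $\sigma$ followed by at most $r$ blocks.*

*(B) $|\Theta_k(\sigma)|\le\ell(k,\sigma,s)\le|\Theta_k(P(\sigma,s))|$, and $\ell(k,\sigma,s)$ is nondecreasing in $s$.*

*(C) If $k<r$ is good, then $\lim_s\ell(k,\sigma,s)=\infty$.*

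PROOF. Fix $\sigma$. Let $B_n$ be the finite set of strings whose length and entries are at most $n$. For $k<r$, let $c_k(0)$ be the least $n$ with $\sigma\in B_n$. Let $c_k(m+1)$ be the least $n>c_k(m)$, if there is one, such that
$$(\forall\rho\in B_{c_k(m)})(\exists u\in T)\,[\rho\hat u\in B_n\ \wedge\ |\Theta_k(\rho\hat u)|\ge m].$$
Let $d_k(s)$ be the number of $m\ge1$ for which $c_k(m)$ is defined and at most $s$. This is a total recursive nondecreasing function with $d_k(0)=0$. It is unbounded if $k$ is good. Put
$$\ell(k,\sigma,s)=\max\{|\Theta_k(\sigma)|,\ d_k(s)-r\}$$
for $k<r$, and $\ell(k,\sigma,s)=|\Theta_k(\sigma)|$ for $k\ge r$.

To define $P(\sigma,s)$, call $k<r$ *ready* if $d_k(s)\ge r$. A ready $k$ owns the $r$ disjoint intervals
$$[c_k(m),c_k(m+1)),\qquad d_k(s)-r\le m<d_k(s).$$
We select pairwise disjoint intervals, one for each ready $k$, by the familiar greedy rule for interval scheduling. Select a remaining interval with least right end $y$. Discard all intervals of its owner and all intervals with left end below $y$, and repeat.

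Every interval discarded for the second reason contains $y-1$. So each other owner loses at most one interval per round. There are at most $r$ owners, each starting with $r$ intervals, and therefore each has an interval selected.

Let the selected intervals be $[x_1,y_1),\dots,[x_n,y_n)$, with owners $k_1,\dots,k_n$, where $y_j\le x_{j+1}$. Start with $\rho_0=\sigma$, which lies in $B_{x_1}$ if $n\geq1$. Given $\rho_{j-1}\in B_{x_j}$, the definition of $c_{k_j}$ lets us find an extension $\rho_j\in B_{y_j}$ by one block with
$$|\Theta_{k_j}(\rho_j)|\ge d_{k_j}(s)-r.$$
Put $P(\sigma,s)=\rho_n$. The upper bound in (B) follows by monotonicity for ready $k$. For all other $k$ we have $\ell(k,\sigma,s)=|\Theta_k(\sigma)|$, so it holds as well. No $k$ is ready when $s=0$. The remaining assertions are immediate. ∎

**Theorem 6** *For every recursive tree $T$ there are a class $\mathcal C_T=\{f_0,f_1,\dots\}$ with $0^i1\subseteq f_i$ and an operator $E_T$ such that the following hold.*

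*(a) $\mathcal C_T=\mathcal L_e$ for an $e$ computable from a program for $T$. If $T$ is binary, then all values of the $f_i$ are at most 5.*

*(b) $E_T(f)$ is total whenever $f$ computes no path of $T$.*

*(c) The functions $E_T(f_i)$ are total and pairwise distinct. No $\mathbf M_e$ with $e<i$ **Bc**$^i$-identifies $E_T(f_i)$.*

*(d) There is a recursive $G$ such that $\mathbf M_{G(k)}$ **Ex**-identifies $\Theta_k(\mathcal C_T)$ whenever $\Theta_k$ is $p$-total for some path $p$ of $T$.*

PROOF. We begin with $E_T$, which erases flags and blocks. Call a string *legal* if it is a concatenation of data symbols, flags and blocks in which, for each $r$, at most $(r+1)^2$ flags and blocks are preceded by exactly $r$ data symbols. Legality is decidable and is inherited by prefixes. For legal $\sigma$, let $E_T(\sigma)=\mathrm{data}(\sigma)$. Otherwise let $E_T(\sigma)=\mathrm{data}(\tau)0^{|\sigma|}$, where $\tau$ is the longest legal prefix of $\sigma$.

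If $E_T(f)$ is finite, then all prefixes of $f$ are legal and $f$ has finitely many data symbols. Hence $f$ has only finitely many entries below 4. So $f$ ends in $\hat p$ for a path $p$. This proves (b).

The idea behind $\mathcal C_T$ is as follows. A diagonalization against a learner either goes on forever or gets stuck and must be continued by a new attempt. We write its data on two sequences. One carries the flag and enters the class in the first case. The other serves as the starting point of the new attempt in the second case. The operator $E_T$ makes the two look alike. A good operator will either distinguish them or become predictable on them.

*Lines.* A *line* has a current string $\sigma$ and a clock $s$. Its *shadow* is $P(\sigma,s)$. To *commit* the line means to replace its string by its shadow and set its clock to 0. By (A), this leaves the shadow unchanged. Lines are numbered in order of creation. Their strings only grow, and $\lambda_j$ denotes the union of all strings of line $j$. If $\lambda_j$ is infinite, it is a recursive function.

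*Forks.* A *fork* has a level $i$, a set $S\subseteq\{0,\dots,i-1\}$ and two lines. To *create it at $\rho$* means to start its *plain line* with string $\rho$ and its *flagged line* with string $\rho2$, both with clock 0. The two strings will always have the same data. A fork is *live* until it is cancelled, and its lines do not change afterwards.

If $S\ne\emptyset$, the fork also has a *target* $e\in S$, initially $\min S$. When its data are $\tau$, it *searches* for binary strings $\tau\subseteq\tau'\subsetneq\tau''$ such that $\mathbf M_e(\tau')$ is a program $c$ and
$$\varphi_c(x){\downarrow}\ne\tau''(x)\quad\text{for at least } i+1 \text{ arguments } x<|\tau''|.$$

*Tasks.* A *task* is a triple $(k,j,j')$ with $j\ne j'$. It is *active* if lines $j$ and $j'$ belong to live forks and each of their strings has more than $\langle k,j,j'\rangle$ data symbols.

**Stage $t$**

1. Let $t=\langle j,n\rangle$. If line $j$ exists and its fork is live, *refresh* the line by setting its clock to $t$.
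2. Go through the active tasks $(k,j,j')$. If the $\Theta_k$-images of the two strings are consistent but those of the two shadows are not, commit both lines.
3. Go through the live forks.
   - If $S=\emptyset$, commit both lines and append 0 to both.
   - Otherwise run $t$ steps of the search. If it succeeds, commit both lines and append to both the part of $\tau''$ beyond $\tau$. Then move the target to the next member of $S$ in cyclic order.
4. Cancel all proper descendants of every fork whose plain string has changed in this stage.
5. Create the *root* of level $t$ at $0^t1$, with $S=\{0,\dots,t-1\}$.
6. While some live fork with $S\ne\emptyset$ has no live child, give it one. If the fork has plain string $\beta$ and target $e$, the child has the same level and the set $S-\{e\}$. It is created at $\beta0^m$, for the least $m\ge1$ such that no fork has yet been created there.

**End stage $t$**

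Each stage is finite and effective. A task causes commits at most once, because afterwards the images of its two strings are inconsistent.

Call a fork *permanent* if it is never cancelled. Call it *infinite* if it receives data in step 3 infinitely often, and *finite* otherwise. The lines of a finite fork take part in only finitely many active tasks, so they are committed only finitely often.

Roots are permanent. A permanent finite fork has $S\ne\emptyset$ and exactly one permanent child. That child is created at an extension of the final plain string, and its set omits the final target. An infinite fork has no permanent child. Thus the permanent forks of level $i$ form a chain of length at most $i+1$ in which exactly the last is infinite.

Let $f_i$ be the union of the flagged line of this last fork. For every permanent fork of level $i$ we then have:

> $(\ast)$ If the fork is infinite, then $f_i$ is the union of its flagged line. If it is finite, then $f_i$ extends the union of its plain line.

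**Claim 7** *Part (a) holds.*

PROOF. Plain lines contain no flag, and no two forks are created at the same string. Let a machine output ? until its input has a prefix $\rho2$ ending in the first flag. From then on it outputs one fixed program, which waits for a fork to be created at $\rho$ and then follows its flagged line. This machine $\mathbf{Ex}_0$-identifies exactly the infinite unions of flagged lines, which are the $f_i$. The bound for binary $T$ is clear. □

**Claim 8** *Part (c) holds.*

PROOF. We first check that the strings of all lines are legal. By induction, each fork is created at a legal string ending in a data symbol. While a line has exactly $r$ data symbols, it is committed at most $r$ times in step 2 and at most once in step 3. Each commit adds at most $r$ blocks. With a possible flag this makes at most $r(r+1)+1\le(r+1)^2$ flags and blocks.

Therefore $E_T(f_i)=\mathrm{data}(f_i)$. This is a total binary function extending $0^i1$, so these functions are distinct. Now let $e<i$.

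*Case 1: $e$ belongs to the set of the infinite fork of level $i$.* Then the search succeeds with target $e$ infinitely often. So on infinitely many prefixes of $\mathrm{data}(f_i)$, $\mathbf M_e$ outputs a program with more than $i$ errors.

*Case 2: otherwise.* Then $e$ is the final target of a permanent finite fork of level $i$. Its final data $\tau$ are a prefix of $\mathrm{data}(f_i)$. Suppose $\mathbf M_e$ outputs an $i$-error program for $\mathrm{data}(f_i)$ on a prefix $\tau'\supseteq\tau$. That program converges on $i+1$ arguments beyond $\tau'$, and some binary $\tau''\supsetneq\tau'$ contradicts it on all of them. The search would then succeed again, a contradiction. □

**Claim 9** *From a task $(k,j,j')$ one can compute a program for a partial function $g_{k,j,j'}$ with the following property. Suppose $k$ is good, and lines $j,j'$ belong to permanent forks and each eventually has more than $\langle k,j,j'\rangle$ data symbols. If $\Theta_k(\lambda_j)$ and $\Theta_k(\lambda_{j'})$ are consistent, then $g_{k,j,j'}$ is total and extends both.*

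PROOF. Call $\ell(k,\sigma,s)$ the *guarantee* of a line with string $\sigma$ and clock $s$. Let $y_t$ and $y'_t$ be the $\Theta_k$-images of the shadows of lines $j$ and $j'$ at the start of step 2 of stage $t$. To compute $g_{k,j,j'}(x)$, wait for a stage $t$ in which, at that moment, the task is active and both guarantees exceed $x$. Output $y_t(x)$, which is defined by (B).

Assume the hypotheses. By (B), a guarantee never decreases, whether the line is refreshed, committed, or extended by data after a commit. Both guarantees are also unbounded. For a line with infinite union, this holds because $\Theta_k$ is total on $\mathcal R$. Otherwise the line has a final string with more than $k$ data symbols, its clock tends to infinity, and (C) applies. The task is active from some stage on, so $g_{k,j,j'}$ is total.

Let $t_0$ be the stage used to define $g_{k,j,j'}(x)$. For all $t\ge t_0$, both $y_t$ and $y'_t$ have length greater than $x$. They are consistent, since otherwise the images of the two strings would be inconsistent after step 2. Hence $y_t(x)=y'_t(x)$.

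The only action that can change a shadow other than by extending it is a refresh, and each stage refreshes at most one line. So for every $t\geq t_0$ we have
$$y_t\subseteq y_{t+1}\quad\text{or}\quad y'_t\subseteq y'_{t+1}.$$
It follows that the common value $y_t(x)=y'_t(x)$ is the same for all $t\ge t_0$. If $\Theta_k(\lambda_j)(x)$ is defined, it equals $y_t(x)$ for large $t$, and hence equals $g_{k,j,j'}(x)$. The same holds for $j'$. □

**Claim 10** *Part (d) holds.*

PROOF. We describe a procedure, effective in $k$, which may ask questions that are $\Sigma^0_1$ relative to the input function $h$. We show that it halts with a program for $h$ whenever $k$ is good and $h=\Theta_k(f_i)$ for some $i$.

This suffices by the usual limit argument. On $h[n]$, the machine $\mathbf M_{G(k)}$ runs the procedure for $n$ steps, answering yes exactly to those questions for which it finds a witness within $n$ steps from $h[n]$. It outputs the result, or 0 if there is none. A halting run asks finitely many questions, so it is simulated correctly for all large $n$.

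The procedure first asks whether some $\Theta_k(0^n)$ is inconsistent with $h$. If not, it outputs a program for $\Theta_k(\mathrm{Zero})$, which equals $h$. Otherwise it finds such an $n$. Then $i<n$, because $0^i\subseteq f_i$.

From now on it keeps one permanent fork for each level below $n$, starting with the roots. When it knows one of these forks to be finite, it can *advance* that fork, that is, replace it by its permanent child. For this it enumerates the children and asks of each whether it is ever cancelled.

It repeats the following loop. By $\Sigma^0_1$ questions it determines the set $J$ of lines $j$ of the current forks for which $\Theta_k(\lambda_j)$ is consistent with $h$. By $(\ast)$, $J$ contains a line of level $i$.

*Case 1: $J=\{j\}$.* Then line $j$ has level $i$. If it is flagged, then the plain line of its fork is not in $J$. By $(\ast)$ the fork is infinite and $f_i=\lambda_j$, so the procedure outputs a program for $\Theta_k(\lambda_j)$. If line $j$ is plain, then the flagged line is not in $J$. By $(\ast)$ the fork is finite, and the procedure advances it.

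*Case 2: $J$ contains distinct lines $j,j'$.* The procedure asks of each whether it ever has more than $\langle k,j,j'\rangle$ data symbols. If one does not, its fork is finite and is advanced.

Otherwise Claim 9 applies, since $\Theta_k(\lambda_j)$ and $\Theta_k(\lambda_{j'})$ are both prefixes of $h$. So $g=g_{k,j,j'}$ is total and extends $\Theta_k(\lambda_j)$. The procedure asks whether $g\ne h$. If $g=h$, it outputs a program for $g$. If $g\ne h$, then their common prefix $\Theta_k(\lambda_j)$ is finite. As $\Theta_k$ is total on $\mathcal R$, the sequence $\lambda_j$ is finite too, and the procedure advances its fork.

Every pass either halts with a correct program or advances a fork. There are only finitely many permanent forks of levels below $n$, so the procedure halts. □

This completes the proof of the theorem. ∎

We will use part (c) in the following form. Each machine $\mathbf{Bc}^a$-identifies only finitely many of the functions $E_T(f_i)$, for any $a\in N$. Hence *for every infinite $\mathcal D\subseteq\mathcal C_T$ and every limit criterion **J**, we have $E_T(\mathcal D)\notin\mathbf J$.*

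## 4 The Complexity of Robust Learning

**Theorem 11** *Let **J** be a limit criterion. Each of the following sets is $\Sigma^1_1$-complete under many-one reductions.*

*(a) $\{e\mid\mathcal L_e\in(\mathbf{Ex}_0,\mathbf J)\text{-robust}\}$.*

*(b) $\{e\mid\mathcal L_e\in(\mathbf{Ex}_0,\mathbf J)\text{-uniformrobust}\}$.*

*(c) $\{e\mid\mathcal L_e\text{ has an infinite subclass in }(\mathbf{Ex}_0,\mathbf J)\text{-robust}\}$.*

PROOF. The statement that a given machine or team **J**-identifies $\Theta_k(\mathcal L_e)$ is arithmetical. The statement that $\Theta_k$ is *not* general recursive is $\Sigma^1_1$. Since $\Sigma^1_1$ is closed under disjunction and number quantifiers, the sets in (a) and (b) are $\Sigma^1_1$. For (c), add an existential quantifier over a set of programs defining the subclass.

For hardness, take the trees $T_n$ of Proposition 3(a) and compute $e$ with $\mathcal L_e=\mathcal C_{T_n}$. If $T_n$ has a path $p$, then every general recursive operator is $p$-total. By Theorem 6(d), $e$ lies in all three sets. If $T_n$ is well-founded, then $E_{T_n}$ is general recursive by Theorem 6(b). By Theorem 6(c), $e$ lies in none of them. ∎

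Thus no arithmetical, or even $\Pi^1_1$, condition on a finite learner expresses that its class is robust. In particular, Bārzdiņš' conjecture cannot be repaired by putting some other learning criterion of the usual kind in place of identification by enumeration.

**Corollary 12** *Let **I** be any criterion for which "$\mathbf M_d$ **I**-identifies $\varphi_j$" is a $\Pi^1_1$ relation of $d$ and $j$. Then $\mathbf I\cap\mathbf{Ex}_0$ differs both from $(\mathbf{Ex}_0,\mathbf{Ex})$-robust and from $(\mathbf{Ex}_0,\mathbf{Ex})$-uniformrobust.*

PROOF. The set $\{e\mid\mathcal L_e\in\mathbf I\}$ is $\Pi^1_1$. Apply Theorem 11. ∎

Hyperrobustness can be tested on the primitive recursive operators, and larger enumerable families of general recursive operators give the same notion [OS02]. For robustness no comparable test family exists.

**Theorem 13** *Let $X$ be a $\Sigma^1_1$ set of indices of general recursive operators. There is a class $\mathcal C\in\mathbf{Ex}_0$ whose images $\Theta_k(\mathcal C)$, $k\in X$, are **Ex**-identifiable uniformly in $k$, while some general recursive image of $\mathcal C$ is identifiable under no limit criterion.*

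PROOF. Let $Y$ be the set of $n$ for which there is a recursive $G$ such that, for all $k\in X$, $\mathbf M_{G(k)}$ **Ex**-identifies $\Theta_k(\mathcal C_{T_n})$. Then $Y$ is $\Pi^1_1$. By Theorem 6(d), it contains every $n$ such that $T_n$ has a path. These $n$ do not form a $\Pi^1_1$ set, so $Y$ also contains an $n$ with $T_n$ well-founded. Take $\mathcal C=\mathcal C_{T_n}$ and the operator $E_{T_n}$. ∎

The length of time an operator can stay silent is measured by an ordinal. Put
$$U_{k,x}=\{\sigma\mid|\Theta_k(\sigma)|\le x\}.$$
This set is empty or a recursive tree, and $\Theta_k(f)$ is finite iff $f$ is a path of some $U_{k,x}$. Define the *rank* of a general recursive $\Theta_k$ as the supremum of the ordinal heights of the well-founded trees $U_{k,x}$.

**Corollary 14** *For every recursive ordinal $\alpha$, some class in $\mathbf{Ex}_0$ remains **Ex**-identifiable under all general recursive operators of rank at most $\alpha$ and yet is not in $(\mathbf{Ex}_0,\mathbf{Bc})$-robust.*

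PROOF. $\Theta_k$ is general recursive of rank at most $\alpha$ iff each $U_{k,x}$ has a strictly order-reversing map into a fixed recursive copy of $\alpha+1$. This condition is $\Sigma^1_1$, so Theorem 13 applies. ∎

## 5 Robust Learning and Nonrecursive Inputs

**Theorem 15** *Let **J** be a limit criterion and let $A,B\subseteq N$. The following are equivalent.*

*(a) Every recursive tree with an $A$-recursive path has a $B$-recursive path.*

*(b) $(\mathbf J,\mathbf J)\text{-robust}^A\subseteq(\mathbf J,\mathbf J)\text{-robust}^B$.*

*(c) $(\mathbf{Ex}_0,\mathbf J)\text{-robust}^A\subseteq(\mathbf{Ex}_0,\mathbf J)\text{-robust}^B$.*

*Moreover, $(\mathbf J,\mathbf J)\text{-robust}^B=(\mathbf J,\mathbf J)$-robust iff every recursive tree with a path has a $B$-recursive path.*

PROOF. Applying (a) to the trees $U_{k,x}$ shows that every $B$-total operator is $A$-total. This gives (b). Intersecting with $\mathbf{Ex}_0$ gives (c).

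Suppose (a) fails, and let $T$ have a path $p\le_T A$ but no $B$-recursive path. Every $A$-total operator is $p$-total, so $\mathcal C_T\in(\mathbf{Ex}_0,\mathbf J)\text{-robust}^A$ by Theorem 6(d). But $E_T$ is $B$-total by Theorem 6(b), and $E_T(\mathcal C_T)\notin\mathbf J$. So (c) fails.

The last assertion has the same proof, with arbitrary paths in place of $A$-recursive paths and general recursive operators in place of $A$-total ones. ∎

**Corollary 16** *Write $\mathrm{Rob}(A)$ for $(\mathbf{Ex},\mathbf{Ex})\text{-robust}^A$.*

*(a) If $A\le_T\emptyset'$, or $A=\emptyset^{(\alpha)}$ with $\alpha$ recursive, then for every $B$ we have $\mathrm{Rob}(A)\subseteq\mathrm{Rob}(B)$ iff $A\le_T B$.*

*(b) If $B$ is hyperarithmetical, then $\mathrm{Rob}(B)$ is properly contained in $(\mathbf{Ex},\mathbf{Ex})$-robust.*

PROOF. Part (a) follows from Theorem 15 and Proposition 3(b). For (b), choose a recursive $\alpha$ with $\emptyset^{(\alpha)}\not\le_T B$ and apply (a). ∎

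The case $B=\emptyset$ shows that operators total on $\mathcal R$ give a strictly stronger notion of robustness than general recursive operators do. Between the two notions lie a copy of the Turing degrees below $\emptyset'$ and a chain of length $\omega_1^{CK}$.

## 6 Bounded Classes and Bounded Mind Changes

The classes used in Section 4 take unbounded values. We now show that this is unavoidable, and determine which oracles suffice for bounded classes. For the case of one mind change we need the following result. For a recursive limit point it is [JSW01, Corollary 34].

**Theorem 17** *Every recursively enumerable class of recursive functions with a limit point of hyperimmune-free degree has an infinite subclass in $(\mathbf{Ex}_0,\mathbf{Ex}_1)$-robust.*

PROOF. Let $h_0,h_1,\dots$ be a recursive enumeration of the class, and let $g$ be the limit point. Call an r.e. set $R$ *large* if $g$ is a limit point of $\{h_i\mid i\in R\}$. Thus $N$ is large.

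**Claim 18** *For every large $R$ and every general recursive $\Theta$, there is a large $R'\subseteq R$ with $\{\Theta(h_i)\mid i\in R'\}\in\mathbf{Ex}_0$.*

PROOF. Put $y=\Theta(g)$ and $y_i=\Theta(h_i)$. Suppose that for some $\sigma\subseteq g$, all $i\in R$ with $\sigma\subseteq h_i$ satisfy $y_i=y$. Then these $i$ form a suitable $R'$. So assume there is no such $\sigma$.

There is an r.e. set $V$ of strings, closed under extension, which contains no prefix of $y$ and contains a prefix of each $y_i\ne y$. If $y$ is recursive, take all strings that are not prefixes of $y$. Otherwise every $y_i$ differs from $y$, and the first place of difference is a total $g$-recursive function of $i$. Take a recursive strict bound $b$ for this function, and let $V$ consist of the extensions of the strings $y_i[b(i)]$.

Call $(i,u)$ a *candidate* if $i\in R$, $u\in V$ and $u\subseteq y_i$. Fix a recursive enumeration of the candidates. By our assumption and the continuity of $\Theta$ at $g$, for each $n$ there is a candidate with $g[n]\subseteq h_i$ and $y[n]\subseteq u$. The position of the first one is $g$-recursive in $n$. So there is a recursive $c$ such that one occurs among the first $c(n)$ candidates.

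Let $\sigma_0,\sigma_1,\dots$ list SEG recursively. We select candidates in steps. At step $m$, let $n$ be the maximum of $|\sigma_m|$ and the lengths of the strings selected so far. Among the first $c(n)$ candidates, select the first $(i,u)$, if any, such that $\sigma_m\subseteq h_i$ and $u$ is inconsistent with all strings selected earlier. Let $R'$ be the r.e. set of selected indices.

If $\sigma_m\subseteq g$, then step $m$ makes a selection. Indeed, the earlier strings have length at most $n$ and are not prefixes of $y$, so they are inconsistent with $y[n]$. Every selected $i$ has $y_i\ne y$, and hence $h_i\ne g$. Therefore $R'$ is large.

The selected strings are pairwise inconsistent. A machine can thus wait for a selected $(i,u)$ such that $u$ is a prefix of its input, and output a program for $y_i$. It $\mathbf{Ex}_0$-identifies $\{y_i\mid i\in R'\}$. □

We finish with a diagonal choice as in [JSW01, Theorem 35]. List the general recursive operators, noneffectively, beginning with the identity. Applying the claim to each in turn gives large sets $R_0\supseteq R_1\supseteq\cdots$. Choose $i_n\in R_n$ so that the functions $h_{i_n}$ are distinct, and let $\mathcal C$ consist of these functions.

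Then $\mathcal C\in\mathbf{Ex}_0$ by the choice of $R_0$. Each general recursive image of $\mathcal C$ is the union of a finite class and a class in $\mathbf{Ex}_0$. By Proposition 4(a) it is in $\mathbf{Ex}_1$. ∎

Say that $A$ is *adequate for* **J** if $(\mathbf J,\mathbf J)\text{-robust}^A$ and $(\mathbf J,\mathbf J)$-robust contain the same recursively bounded classes.

**Theorem 19** *Let **J** be a limit criterion, or $\mathbf{Ex}_m$ with $m\ge1$. Then $A$ is adequate for **J** iff $A$ has PA degree.*

PROOF. Suppose $A$ has PA degree. Let $\mathcal C\in(\mathbf J,\mathbf J)$-robust be bounded by the recursive function $b$, and let $\Theta_k$ be $A$-total. No $U_{k,x}$ has a path bounded by $b$, since it would then have an $A$-recursive one. So the operator $f\mapsto\Theta_k(\min(f,b))$, with the minimum taken pointwise, is general recursive. It agrees with $\Theta_k$ on $\mathcal C$, and hence $\Theta_k(\mathcal C)\in\mathbf J$.

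Now suppose $A$ does not have PA degree. Let $T$ be an infinite recursive binary tree with no $A$-recursive path. It has a path by König's lemma. If **J** is a limit criterion, then by Theorem 6 the class $\mathcal C_T$ is bounded and robust, and the $A$-total operator $E_T$ maps it outside **J**.

It remains to treat $\mathbf J=\mathbf{Ex}_m$. For every path $g$ and every $n$, the recursive function $g[n]0^\infty$ leaves $T$ at a proper extension of $g[n]$. So there are infinitely many minimal binary strings outside $T$. Enumerate them recursively and without repetition as $\rho_0,\rho_1,\dots$. The limit points of the r.e. class $\{\rho_i0^\infty\mid i\in N\}$ are exactly the paths of $T$. By Proposition 3(c) and Theorem 17, this class has an infinite subclass $\mathcal C\in(\mathbf{Ex}_0,\mathbf{Ex}_1)$-robust.

As in [JSW01, Theorem 50], we map $\mathcal C$ into the sequence of Proposition 4(b). Put
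$$\Theta(\sigma)=\begin{cases}\text{the empty string},&\text{if }\sigma\in T;\\ H_i[|\sigma|],&\text{if }\rho_i\subseteq\sigma;\\ 0^{|\sigma|},&\text{otherwise.}\end{cases}$$
This is an operator, and it fails to be total only on paths of $T$. So it is $A$-total. But $\Theta(\mathcal C)$ is an infinite set of functions $H_i$, and therefore $\Theta(\mathcal C)\notin\mathbf{Ex}_m$. ∎

**Corollary 20**

*(a) For each **J** as in Theorem 19, there is an arithmetical condition on $e$ which expresses $\mathcal L_e\in(\mathbf{Ex}_0,\mathbf J)$-robust whenever $\mathcal L_e$ is recursively bounded.*

*(b) Some infinite class in $(\mathbf{Ex}_0,\mathbf{Ex}_1)$-robust has no recursive limit point.*

PROOF. For (a), the set $\emptyset'$ has PA degree and $\emptyset'$-totality is arithmetical. For (b), take the class $\mathcal C$ from the last proof with $A=\emptyset$. ∎

## 7 Conclusions

Deciding whether a self-description can be removed is as hard as deciding whether a recursive tree is well-founded. The complexity comes from the requirement that operators be total on inputs which never occur in the class. For a suitable tree $T$, the operator $E_T$ is total on every hyperarithmetical function and destroys the learnability of $\mathcal C_T$. The class is nevertheless uniformly robustly learnable, because $E_T$ diverges somewhere else. By contrast, robustness under operators total on $\mathcal R$, or total just on the class, is an arithmetical property of $\mathcal L_e$. This is a concrete difference to weigh when choosing among the definitions.

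Two questions remain open here. First, our completeness proof does not bound the mind changes of the learners for the images. We do not know whether $(\mathbf{Ex}_0,\mathbf{Ex}_1)$-robustness is $\Sigma^1_1$-complete; by Corollary 20(a), a proof would need classes that are not recursively bounded. Second, [JSW01] asks which r.e. classes have an infinite subclass that is robust with boundedly many mind changes. Theorem 17 weakens the known sufficient condition, and Corollary 20(b) shows that a full answer must take nonrecursive limit points into account.
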